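# THE EXACT DIRECTION-FREE FRONTIER FOR LEARNED INSTRUMENTS UNDER HETEROSKEDASTIC WEAK IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

Under heteroskedasticity the optimal instrument changes with the tested value, and under weak identification distant tested values cannot be ignored. This paper determines the share of oracle noncentrality that $k$ learned instruments can guarantee at all tested values at once. The setting is a Gaussian sparse weak-drift experiment with one endogenous regressor and known Anderson–Rubin denominators that are within a factor $\kappa$ of alignment with the training noise. For every odd $k$, the limiting minimax share is found exactly as a function of $k$, $\kappa$, and the sparse difficulty index $\eta$. At $\eta=0$ it equals $\tanh^2\{(k+1)\operatorname{artanh}\kappa^{-1/2}\}$, so keeping a fixed share takes order $\sqrt\kappa$ instruments, however large the dictionary. For $0<\eta<1/2$, an explicit finite number of instruments attains $(1-2\eta)/(1-2\eta+2\kappa\eta)$, which is the minimax share even for scores that vary freely with the tested value. For conditional heteroskedasticity with a known first stage, the paper also gives closed-form instruments and the sharp exponential rate of their regret, including with several endogenous regressors.

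KEYWORDS: weak identification, optimal instruments, heteroskedasticity, score learning, minimax efficiency, Anderson–Rubin.

JEL CLASSIFICATION. C12, C14, C26, C36.

## 1. INTRODUCTION

With strong identification, one well-chosen instrument per endogenous regressor is efficient (Chamberlain, 1987). That instrument divides the first stage by the conditional variance of the structural residual. The variance depends on the coefficient value at which the residual is formed. Strong identification makes this dependence harmless, because only values close to the truth matter. A weak-identification robust confidence set has to examine all values, and under heteroskedasticity each one calls for a different instrument. Yet the standard robust procedures take one fixed list of instruments as their input.

This paper asks how long that list must be when it is learned from a large dictionary, and what it should contain.

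The starting point is Çetin (2026). A training sample reveals an $s_n$-sparse drift in $\mathbb R^{p_n}$, of norm $r_n$, with noise level $\sigma_n$. The minimax fraction of noncentrality lost by a learned scalar score is shown there to be of order $\min\{1,\eta_n\}$, where

$$\eta_n=\frac{\sigma_n^2s_n\log(ep_n/s_n)}{r_n^2}.\tag{1.1}$$

That theorem concerns a single tested value whose Anderson–Rubin (AR) denominator is *aligned*, meaning proportional to the training covariance. Section 6 of the same paper poses the *direction-free* problem, in which a common score must serve several tested values. It proves that an integrated-power optimum exists and solves the case of proportional denominators. The cost of a common score when denominators are not proportional is left open.

I let the denominators depart from alignment by a factor $\kappa$, allow $k$ instruments, and require a guarantee at every tested value. Suppose $s_n\to\infty$, $p_n/s_n\to\infty$, and $\eta_n\to\eta<1/2$, and put $H=2\eta/(1-2\eta)$. The main theorem shows that for odd $k=2m-1$ the minimax share of oracle noncentrality converges to

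$$\mathcal E_k(\kappa,H)=\max_{\substack{\deg R\le m\\R(0)=1}}\ \min_{1\le\lambda\le\kappa}\ \frac{1-R(\lambda)^2}{1+H\lambda},\tag{1.2}$$

where $R$ ranges over real polynomials. This extremal problem has an explicit solution. The converse covers every way of choosing $k$ instruments and every robust test based on them. Scalar AR tests within the span of the chosen instruments attain the bound.

Three conclusions follow. First, no finite number of instruments is fully efficient in the worst case, even if the first stage is known. With $\kappa=9$, one instrument can guarantee 36 percent of oracle noncentrality, three can guarantee 78 percent, and five can guarantee 94 percent. Second, learning caps the useful number of instruments. Once $k\ge H^{-1/2}$, further instruments add nothing to the minimax value, whatever $\kappa$ is. Third, when the first stage is known and the ordinary AR test is inverted, the best worst-case dimension for large $\kappa$ is about $1.63\sqrt\kappa$.

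Two further theorems treat conditional heteroskedasticity with a known first stage. One gives closed-form instruments for any compact set of conditional covariance shapes. When that set is a Jordan region, a conformal invariant is the exact exponential rate of the regret. The other shows that with $d$ endogenous regressors, worst-case regret $\varepsilon$ requires order $\log^d(1/\varepsilon)$ instruments.

The paper draws on three literatures. In econometrics, optimal and learned instruments are studied by Newey (1990), Chen, Chen, and Lewis (2020), Mikusheva and Sun (2024), and Yu (2026). Moreira (2003), Andrews (2016), Andrews and Mikusheva (2022), and Moreira, Ridder, and Sharifvaghefi (2026) study how to use a given moment vector under weak identification, and Kaji (2021) studies weakly efficient estimation. The question here is how to choose that vector.

In statistics, the criterion is maximin efficiency in the sense of Gastwirth (1966). Two boundary cases of (1.2) are classical. At $k=1$ and $\eta=0$ it is the Kantorovich constant $4\kappa/(1+\kappa)^2$ (see Bloomfield and Watson, 1975). At $\kappa=1$ it is $1-2\eta$, which reflects the sparse minimax risk of Donoho, Johnstone, Hoch, and Stern (1992). One step of the learning rule adapts the multicalibration idea of Hébert-Johnson, Kim, Reingold, and Rothblum (2018).

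In numerical analysis, approximating a family $B(\vartheta)^{-1}g$ by one subspace is the reduced-basis problem. Exponential upper bounds are due to Maday, Patera, and Turinici (2002), and Bachmayr and Cohen (2017) use polynomial constructions like the one below. At $H=0$, (1.2) is the conjugate-gradient bound, whose sharpness for that algorithm is due to Greenbaum (1979). The rational construction in Section 4 is related to Beckermann and Townsend (2017). To my knowledge, the exact optimality over all subspaces and the joint frontier with learning are new.

Section 2 defines the experiment. Section 3 states the frontier. Section 4 treats conditional heteroskedasticity, and Section 5 reports numerical values. All proofs are in Appendix A.

## 2. A DIRECTION-FREE WEAK-DRIFT EXPERIMENT

### 2.1. *Training signal and denominators*

As in Çetin (2026), the training signal is

$$X=g+\sigma_n\xi,\qquad \xi\sim N(0,I_{p_n}),\qquad g\in\mathcal G_n=\{g:\|g\|_0\le s_n,\ \|g\|=r_n\}.$$

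An independent inference sample yields moment vectors $(S_Y,S_D)$ for the outcome and the regressor. They are jointly normal, with means $(\theta g,g)$ and known covariance. At a tested value $\vartheta$, the vector $S_Y-\vartheta S_D$ has mean $(\theta-\vartheta)g$. Its covariance $B(\vartheta)$, the AR denominator, is quadratic in $\vartheta$.

**DEFINITION 2.1—Misalignment class:** *For $\kappa\ge1$, write $B\in\mathfrak B(\kappa)$ if some strictly positive polynomial $c$ of degree two satisfies*

$$c(\vartheta)I\preceq B(\vartheta)\preceq\kappa\,c(\vartheta)I\qquad\text{for all }\vartheta.$$

Thus $\kappa=1$ means alignment at every tested value. After an affine change of $\vartheta$, the polynomial $c$ is proportional to $1+\vartheta^2$. Substituting $\vartheta=\tan(\varphi/2)$ gives

$$A(\varphi):=\frac{B(\vartheta)}{c(\vartheta)}=A_0+A_1\cos\varphi+A_2\sin\varphi,\qquad I\preceq A(\varphi)\preceq\kappa I,\tag{2.1}$$

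with symmetric matrices $A_0,A_1,A_2$.

Conversely, every family (2.1) comes from a positive-definite covariance of $(S_Y,S_D)$. This follows by applying to $A-I$ the theorem of Calderón (1973): a nonnegative biquadratic form on $\mathbb R^2\times\mathbb R^p$ is a sum of squares of bilinear forms.

### 2.2. *Direction-free efficiency*

For a score $\beta$ and a subspace $\mathcal W$ of scores, define

$$Q(\beta,\varphi)=\frac{(\beta'g)^2}{\beta'A(\varphi)\beta},\qquad Q(\mathcal W,\varphi)=\max_{\beta\in\mathcal W}Q(\beta,\varphi),\qquad Q^\star(\varphi)=g'A(\varphi)^{-1}g,$$

with $Q(0,\varphi)=0$. Multiplied by $(\theta-\vartheta)^2/c(\vartheta)$, these are the AR noncentralities of the score, the subspace, and the oracle. Choosing $k$ instruments means choosing $\mathcal W$ with $\dim\mathcal W\le k$. Its *direction-free efficiency* is

$$\operatorname{Eff}(\mathcal W)=\min_\varphi\frac{Q(\mathcal W,\varphi)}{Q^\star(\varphi)}.\tag{2.2}$$

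By continuity, this is also the infimum over finite $\vartheta\ne\theta$.

**PROPOSITION 2.2—Power bound for all tests:** *Fix $\mathcal W$. Consider tests of $\theta=\vartheta$ that use only the projections of $(S_Y,S_D)$ on $\mathcal W$ and have level $\alpha$ for every first stage. Their greatest power at $(\theta,g)$ is*

$$\Phi\Big(|\theta-\vartheta|\{Q(\mathcal W,\varphi)/c(\vartheta)\}^{1/2}-z_{1-\alpha}\Big).$$

*The proof is in Appendix A.1.*

Hence $1/\operatorname{Eff}(\mathcal W)$ is the factor by which the inference sample must grow before these instruments reach the oracle power envelope at every tested value.

A rule $\widehat{\mathcal W}$ may depend on $X$, $B$, the constants $(\kappa,s_n,r_n,\sigma_n)$, and independent randomization. The minimax value is

$$\mathcal V_{n,k}(\kappa)=\inf_{B\in\mathfrak B(\kappa)}\ \sup_{\dim\widehat{\mathcal W}\le k}\ \inf_{g\in\mathcal G_n}\mathbb E_g\operatorname{Eff}(\widehat{\mathcal W}).$$

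Let $\mathcal V_{n,\infty}(\kappa)$ be the corresponding value of $\mathbb E_g\inf_\varphi Q(\widehat\beta_\varphi,\varphi)/Q^\star(\varphi)$ when a separate score $\widehat\beta_\varphi$ may be learned for each tested value.

**REMARK 2.3—The criterion:** *The minimum over tested values is inside the expectation, because a confidence set is computed from one realized list of instruments. The maximin power criterion in Çetin (2026) takes the minimum outside, which rewards lotteries over instruments. The converse below concerns (2.2).*

## 3. THE EXACT FRONTIER

Define $\mathcal E_k(\kappa,H)$ by (1.2) for odd $k$, and set $\mathcal E_\infty(\kappa,H)=1/(1+\kappa H)$.

**THEOREM 3.1—Direction-free minimax frontier:** *Fix $\kappa\ge1$, and let $k$ be odd or $k=\infty$. Suppose $s_n\to\infty$, $p_n/s_n\to\infty$, and $\eta_n\to\eta\in[0,\infty)$. Then*

$$\mathcal V_{n,k}(\kappa)\to\begin{cases}\mathcal E_k\big(\kappa,\,2\eta/(1-2\eta)\big),&\eta<1/2,\\[2pt]0,&\eta\ge1/2.\end{cases}$$

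*For $\eta<1/2$ there are learned scores $\widehat\beta_\varphi$, spanning at most $k$ dimensions, such that*

$$\inf_\varphi\frac{Q(\widehat\beta_\varphi,\varphi)}{Q^\star(\varphi)}\ge\mathcal E_k-o_P(1)$$

*uniformly over $g\in\mathcal G_n$ and $B\in\mathfrak B(\kappa)$. If $g$ is known and $k$ is odd, the worst-case value of $\sup_{\dim\mathcal W\le k}\operatorname{Eff}(\mathcal W)$ is exactly $\mathcal E_k(\kappa,0)$ in every dimension $p\ge k+1$. The proof is in Appendices A.2–A.4.*

The optimal scores have a simple form. Write the maximizer in (1.2) as $R(\lambda)=1-\lambda q(\lambda)$ and set

$$\widehat\beta_\varphi=q\{A(\varphi)\}\,\widehat g,\tag{3.1}$$

where $\widehat g$ is a thresholding estimate with a low-dimensional correction. Since $\deg q\le m-1$, this is a trigonometric polynomial of degree at most $m-1$ in $\varphi$. Its $2m-1$ Fourier coefficients are the instruments. Conditional on training, the scalar AR test with score (3.1) has exact size.

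**PROPOSITION 3.2—Explicit solution:** *Let $\kappa>1$, $t=\operatorname{artanh}\kappa^{-1/2}$, and $k$ be odd. Then $\mathcal E_k(\kappa,H)$ is the largest $x\in[0,1/(1+\kappa H)]$ such that*

$$\cosh t\,\cosh kt\,\sqrt{1-x(1+H)}+\sinh t\,\sinh kt\,\sqrt{1-x(1+\kappa H)}\ \ge\ 1.\tag{3.2}$$

*In particular:*

*(i) $\mathcal E_k(\kappa,0)=\tanh^2\{(k+1)t\}$.*

*(ii) $\mathcal E_k(\kappa,H)=\mathcal E_\infty(\kappa,H)$ if and only if $\kappa H\sinh^2kt\ge1$. This holds for every $\kappa$ once $k\ge H^{-1/2}$.*

*The proof is in Appendix A.5.*

By (i), $k\approx x\sqrt\kappa$ instruments keep the share $\tanh^2x$ when $\kappa$ is large. Part (ii) has a different source. A fraction $2\eta$ of the squared drift can be hidden from training, and it may lie where the denominator is smallest. Beyond a finite number of instruments, this loss alone determines the worst case. For even $k$, monotonicity places the limit points of $\mathcal V_{n,k}$ between $\mathcal E_{k-1}$ and $\mathcal E_{k+1}$. I do not determine them.

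The ordinary AR test with $k$ instruments also pays for its degrees of freedom. Fix a target power in $(\alpha,1)$, and let $\Lambda_k$ be the noncentrality at which the level-$\alpha$ $\chi^2_k$ test reaches it. With known $g$ and optimally chosen instruments, the worst-case sample size relative to the oracle scalar AR test is $\Lambda_k/\{\Lambda_1\mathcal E_k(\kappa,0)\}$.

**COROLLARY 3.3—Optimal AR dimension:** *As $\kappa\to\infty$, the odd $k$ minimizing this ratio satisfies $k/\sqrt\kappa\to x^\star\approx1.63$, the positive root of $\sinh2x=8x$. The minimum is of order $\kappa^{1/4}$, whereas the ratio at $k=1$ is $(1+\kappa)^2/(4\kappa)$. The proof is in Appendix A.5.*

**REMARK 3.4—Training on the same population:** *If training uses $D$ from the inference population, its covariance is proportional to the coefficient of $\vartheta^2$ in $B$. The attainability part of Theorem 3.1 covers such designs when the whitened drift is sparse. The least favorable $A$ equals the identity outside $k+1$ coordinates, and the converse treats those coordinates of $g$ as known. It therefore also holds with that training covariance.*

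## 4. CONDITIONALLY HETEROSKEDASTIC IV

### 4.1. *Closed-form instruments*

Consider the IV model without controls. The first stage $\pi(Z)$ is known, with $0<\mathbb E\pi^2<\infty$, and any square-integrable function $w(Z)$ may be an instrument. Write $\omega_\vartheta(z)=\operatorname{Var}(Y-\vartheta D\mid Z=z)$. Efficiency is defined as in (2.2), with

$$Q(w,\vartheta)=\frac{(\mathbb E\,w\pi)^2}{\mathbb E\,w^2\omega_\vartheta},\qquad Q^\star(\vartheta)=\mathbb E\frac{\pi^2}{\omega_\vartheta}.$$

The conditional covariance of $(Y,D)$ determines a point $\zeta(z)$ of the upper half-plane $\mathbb H$ through

$$\omega_\vartheta=\sigma_D^2\,|\vartheta-\zeta|^2,\qquad \zeta=\frac{\sigma_{YD}+i(\sigma_Y^2\sigma_D^2-\sigma_{YD}^2)^{1/2}}{\sigma_D^2}.$$

Let $K\subset\mathbb H$ be compact. Consider designs with $\zeta(Z)\in K$ and with $\sigma_D^2(Z)$ bounded above and away from zero. Let $\mathcal R_k(K)$ be the supremum over these designs of the regret $\inf_{\dim\mathcal W\le k}\{1-\operatorname{Eff}(\mathcal W)\}$.

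For $a_1,\dots,a_m\in\mathbb H$, put $P(x)=\prod_j(x-a_j)$, $P^*(x)=\prod_j(x-\bar a_j)$, and $b=P/P^*$. Define

$$w_\vartheta=\frac{\pi}{\sigma_D^2}\left|\frac{P(\vartheta)-b(\zeta)P^*(\vartheta)}{\vartheta-\zeta}\right|^2.\tag{4.1}$$

The numerator inside the modulus vanishes at $\vartheta=\zeta$. Hence $w_\vartheta$ is a real polynomial in $\vartheta$ of degree at most $2m-2$, and its coefficients are $2m-1$ instruments.

**THEOREM 4.1—Conformal frontier:** *In this model:*

*(i) With $\gamma=\max_K|b|$, the instruments (4.1) have efficiency at least $\{(1-\gamma^2)/(1+\gamma^2)\}^2$.*

*(ii) Let $K_\kappa$ correspond to conditional covariances with condition number at most $\kappa>1$. For odd $k$, $\mathcal R_k(K_\kappa)=1-\tanh^2\{(k+1)t\}$. A design with $k+1$ equally likely groups and a constant first stage is least favorable.*

*(iii) Let $K$ be the closure of a Jordan domain, so that $\mathbb H\setminus K$ is conformally equivalent to an annulus $\{\rho_K<|w|<1\}$. Then $\mathcal R_k(K)^{1/k}\to\rho_K$.*

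*The proof is in Appendix A.6.*

Part (ii) shows that the known-drift bound is already attained under grouped heteroskedasticity. The next result shows that large variation in variances is cheap if the error correlation stays away from $\pm1$.

**COROLLARY 4.2—Bounded endogeneity:** *Suppose that, for some $\vartheta_*$, the conditional correlation of $Y-\vartheta_*D$ and $D$ is at most $\varrho<1$ in absolute value. Suppose also that the ratio of their conditional standard deviations lies in $[1,L]$. For $0<\varepsilon<1$, efficiency $1-\varepsilon$ is attained with at most*

$$2\,\lceil1+\log L\rceil\,\Big\lceil\frac{\log(4/\varepsilon)}{\sqrt{1-\varrho^2}}\Big\rceil$$

*instruments. The proof is in Appendix A.6.*

### 4.2. *Several endogenous regressors*

Now let $D$ and $\pi$ take values in $\mathbb R^d$, and let the conditional covariance $\Omega(Z)$ of $(Y,D')'$ satisfy $I\preceq\Omega\preceq\kappa I$ with $\kappa>1$. Replace $\pi$ by $\pi'\Delta$ in $Q$ and $Q^\star$. Efficiency is the infimum over all $\vartheta\in\mathbb R^d$ and all directions $\Delta$ with $\pi'\Delta\ne0$. Let $\mathcal R_{k,d}(\kappa)$ be the worst-case regret of the best $k$ instruments.

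**THEOREM 4.3—Dimension of the coefficient:** *Put $N_m=\binom{2m+d}{d}$. If $m\ge1$ and $dN_{m-1}\le k<dN_m$, then*

$$\frac1{d\kappa^2N_m^2\cosh^2 2mt}\le\mathcal R_{k,d}(\kappa)\le\frac1{\cosh^2 2mt}.$$

*Hence, for fixed $d$ and $\kappa$, $\ \log\mathcal R_{k,d}(\kappa)\sim-2t\{(d-1)!\,k\}^{1/d}$ as $k\to\infty$. The proof is in Appendix A.7.*

## 5. NUMERICAL VALUES OF THE FRONTIER

Table I evaluates (3.2) at $\kappa=9$. This is the condition number of two errors with equal variances and correlation $\pm0.8$.

**TABLE I.** Minimax share of oracle noncentrality, $\kappa=9$

| Difficulty | $k=1$ | $k=3$ | $k=5$ | $k=7$ | $k=\infty$ |
|---|---|---|---|---|---|
| $\eta=0$ | 0.36 | 0.78 | 0.94 | 0.98 | 1.00 |
| $\eta=0.01$ | 0.35 | 0.74 | 0.84 | 0.84 | 0.84 |
| $\eta=0.05$ | 0.30 | 0.50 | 0.50 | 0.50 | 0.50 |

The unrestricted value is reached exactly at $k=5$ in the second row and at $k=3$ in the third. Under alignment the three rows would equal 1, 0.98, and 0.90 for every $k$.

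## 6. CONCLUSION

Under heteroskedastic weak identification, the counterpart of Chamberlain's instrument is a short list of instruments built from a single first-stage estimate. In the Gaussian sparse experiment, formula (1.2) gives the exact limiting guarantee of the best list of each odd length. Misalignment lengthens the list that is needed, and the difficulty of learning limits the length that is useful. The exact value for even $k$, and the frontier with learning for several endogenous regressors, remain open.

## APPENDIX A: PROOFS

Optimizing the scale of $\beta$ and completing the square give, with $A=A(\varphi)$,

$$Q(\mathcal W,\varphi)=\max_{\beta\in\mathcal W}\{2\beta'g-\beta'A\beta\}=Q^\star(\varphi)-\min_{\beta\in\mathcal W}\|A^{1/2}(\beta-A^{-1}g)\|^2.\tag{A.1}$$

In particular, for a hyperplane,

$$Q(a^\perp,\varphi)=Q^\star(\varphi)-\frac{(a'A^{-1}g)^2}{a'A^{-1}a}.\tag{A.2}$$

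In the proof of Theorem 3.1, I normalize $r_n=1$ and drop the index $n$. Then $\sigma\to0$, because $\eta_n$ is bounded. Put $h=\min\{1,2\eta\}$, so that $H=h/(1-h)$ when $h<1$.

### A.1. *Proof of Proposition 2.2*

Let the columns of $W$ be a basis of $\mathcal W$. Under the null, the mean of $(W'S_Y,W'S_D)$ ranges over the linear space on which $W'(S_Y-\vartheta S_D)$ has mean zero. The squared Mahalanobis distance from the alternative to this space is

$$(\theta-\vartheta)^2g'W\{W'B(\vartheta)W\}^{-1}W'g=(\theta-\vartheta)^2Q(\mathcal W,\varphi)/c(\vartheta).$$

The Neyman–Pearson lemma, applied to the nearest null point, gives the bound. The one-sided test with score $\pm W\{W'B(\vartheta)W\}^{-1}W'g$ has level $\alpha$ for every first stage and attains it. *Q.E.D.*

### A.2. *Proof of Theorem 3.1: attainability*

Let $h<1$. For odd $k$, the maximum in (1.2) is attained, because a nonnegative objective forces $|R|\le1$ on $[1,\kappa]$. Write the maximizer as $R=1-\lambda q$. For $k=\infty$, put $q(\lambda)=1/\lambda$. In both cases

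$$2q(\lambda)-\lambda q(\lambda)^2\ge\mathcal E_k\,(1/\lambda+H)\qquad\text{on }[1,\kappa].\tag{A.3}$$

If $g$ is known, take $H=0$ and $\beta_\varphi=q\{A(\varphi)\}g$. Then (A.1) and (A.3) give efficiency at least $\mathcal E_k(\kappa,0)$.

For unknown $g$, fix $\varepsilon\in(0,1)$. Below, $C$ depends only on $(\kappa,k,h)$, and all $o_P(1)$ terms are uniform in $g$, $A$, and $\varphi$.

*Step 1: a pilot estimate.* Draw an independent $\xi'\sim N(0,I)$ and set

$$X_1=X+\sigma\sqrt\varepsilon\,\xi',\qquad X_2=X-\sigma\xi'/\sqrt\varepsilon.$$

These vectors are independent with mean $g$. Their coordinate variances are $\sigma_1^2=\sigma^2(1+\varepsilon)$ and $\sigma^2(1+1/\varepsilon)$.

Let $\widetilde g$ soft-threshold $X_1$ at $\sigma_1\ell$, where $\ell^2=2\log(p/s)$. The risk of each coordinate is at most $\sigma_1^2(1+\ell^2)$ (Donoho and Johnstone, 1994). At a zero coordinate it is $2\sigma_1^2\int_0^\infty v^2\phi(v+\ell)\,dv\le\sigma_1^2e^{-\ell^2/2}$. Therefore

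$$\mathbb E\|\widetilde g-g\|^2\le\sigma_1^2\{s(1+\ell^2)+s\}=2(1+\varepsilon)\eta_n.$$

The norm $\|\widetilde g-g\|$ is a 1-Lipschitz function of $X_1$, so its variance is at most $\sigma_1^2\to0$. Hence $\|\widetilde g-g\|^2\le h+\varepsilon+o_P(1)$.

*Step 2: making the error orthogonal to the scores.* Choose $N$ so that $1/\lambda$ is within $\varepsilon$ on $[1,\kappa]$ of a polynomial of degree $N$. If $k$ is finite, also require $N\ge m$. Let $M=\lceil\varepsilon^{-2}\rceil$.

For $0\le j\le M$, let $V_j$ be the span of the vectors obtained by applying to $\widetilde g$ a product of at most $jN$ matrices from $\{A_0,A_1,A_2\}$. Let $P_j$ project on $V_j$. These spaces are nested, independent of $X_2$, and of dimension bounded in $n$. Thus $\|P_M(X_2-g)\|=o_P(1)$.

Let $\hat\jmath<M$ minimize $\|(P_{j+1}-P_j)X_2\|$. The squares of these $M$ norms sum to at most $1+o_P(1)$, so the minimum is at most $\varepsilon+o_P(1)$. Set $\widehat g=P_{\hat\jmath}X_2$ and $u=g-\widehat g$. Since $\widetilde g\in V_{\hat\jmath}$,

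$$\|u\|^2\le h+\varepsilon+o_P(1),\qquad\|\widehat g\|\le1+o_P(1),\qquad\|P_{\hat\jmath+1}u\|\le\varepsilon+o_P(1).$$

For any polynomial $f$ of degree at most $N$ and every $\varphi$, the vector $f\{A(\varphi)\}\widehat g$ lies in $V_{\hat\jmath+1}$. Using also the polynomial approximation of $1/\lambda$,

$$|u'f\{A(\varphi)\}\widehat g|\le C\varepsilon+o_P(1)\qquad\text{for }f\in\{1,\ q,\ 1/\lambda\}.\tag{A.4}$$

*Step 3: efficiency.* Taking $f=1$ gives $\|\widehat g\|^2\ge1-h-C\varepsilon-o_P(1)$. Since $H(1-h)=h$, it follows that $\|u\|^2\le H\|\widehat g\|^2+C\varepsilon+o_P(1)$. Taking $f=1/\lambda$ and using $A\succeq I$,

$$Q^\star(\varphi)\le\widehat g'A^{-1}\widehat g+H\|\widehat g\|^2+C\varepsilon+o_P(1).$$

For $\widehat\beta_\varphi=q(A)\widehat g$, (A.3) and (A.4) give

$$\begin{aligned}Q(\widehat\beta_\varphi,\varphi)&\ge\widehat g'\{2q(A)-Aq(A)^2\}\widehat g+2u'q(A)\widehat g\\&\ge\mathcal E_k\{\widehat g'A^{-1}\widehat g+H\|\widehat g\|^2\}-C\varepsilon-o_P(1).\end{aligned}$$

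Because $Q^\star\ge1/\kappa$, the ratio is at least $\mathcal E_k-C\varepsilon-o_P(1)$ for all $\varphi$ simultaneously. Let $\varepsilon\to0$ slowly with $n$. For finite $k$, the scores span at most $2m-1$ dimensions, as noted after (3.1). *Q.E.D.*

### A.3. *A least favorable block*

**LEMMA A.1:** *Let $k=2m-1$ and $H\ge0$. There are a family (2.1) on $\mathbb R^{2m}$ and a unit drift $f_0$ such that every subspace $\mathcal W_0$ of dimension at most $k$ satisfies*

$$Q(\mathcal W_0,\varphi)\le\mathcal E_k(\kappa,H)\{Q^\star(\varphi)+H\}\qquad\text{for some }\varphi.$$

PROOF: *Step 1: a dual measure.* For $\deg q<m$, put

$$\Psi(q,\lambda)=2q(\lambda)-\lambda q(\lambda)^2-\mathcal E_k(1/\lambda+H).$$

By (1.2), $\max_q\min_\lambda\Psi=0$. Let $q^\star$ attain it. Consider the gradients of $\Psi$ in the $m$ coefficients of $q$, at $q^\star$ and at the zeros of $\Psi(q^\star,\cdot)$. The origin lies in their convex hull, since otherwise some direction would raise the minimum.

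By Carathéodory's theorem, the gradients average to zero under a probability measure $\nu$ on at most $m+1$ of these zeros. As $\Psi$ is concave in $q$,

$$\max_{\deg q<m}\int(2q-\lambda q^2)\,d\nu=\mathcal E_k(F+H),\qquad F=\int\frac{d\nu}\lambda.\tag{A.5}$$

If $\nu$ has at most $m$ atoms, $q$ can interpolate $1/\lambda$. Then $\mathcal E_k=F/(F+H)\ge1/(1+\kappa H)$, and $A\equiv\kappa I$ proves the lemma. Assume therefore that $\nu$ has $m+1$ atoms.

Let $J$ be the matrix of multiplication by $\lambda$ in the orthonormal polynomial basis of $L^2(\nu)$. It is tridiagonal, with diagonal $d_0,\dots,d_m$, off-diagonal entries $c_1,\dots,c_m>0$, and spectrum in $[1,\kappa]$. Also $(J^{-1})_{00}=F$. Polynomials of degree below $m$ form the hyperplane orthogonal to the last basis vector. So (A.2) and (A.5) give

$$F-\frac{(J^{-1})_{m0}^2}{(J^{-1})_{mm}}=\mathcal E_k(F+H).\tag{A.6}$$

*Step 2: unfolding $J$ onto a cycle.* Let $f_j$, $j\in\mathbb Z_{2m}$, be the standard basis of $\mathbb C^{2m}$. For $0\le j\le m$, let $\mathsf Df_{\pm j}=d_jf_{\pm j}$.

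For $1\le j\le m$, assign the weight $c_j$ to the step from $j-1$ to $j$ and to its mirror image, the step from $-j$ to $1-j$. Divide each weight by $\sqrt2$ once for each endpoint of the step that lies in $\{0,m\}$. Let $\mathsf Sf_j$ be $f_{j+1}$ times the weight of the step from $j$ to $j+1$. Define

$$A(\varphi)=\mathsf D+e^{i\varphi}\mathsf S+e^{-i\varphi}\mathsf S^*.$$

By mirror symmetry, $A(\varphi)$ preserves $E=\{v:v_{-j}=\bar v_j\}$. This is a real Euclidean space of dimension $2m$ that contains $f_0$, and on it $A$ has the trigonometric form in (2.1).

On even vectors $A(0)$ acts as $J$. On odd vectors it acts as $J^\circ$, the principal submatrix of $J$ with indices $1,\dots,m-1$. Hence $I\preceq A(0)\preceq\kappa I$.

Write $|v|$ for the vector of moduli of $v$. Then $v^*A(\varphi)v$ lies between the two numbers $|v|'\{\mathsf D\pm(\mathsf S+\mathsf S^*)\}|v|$. One of these matrices is $A(0)$, and the other is conjugate to it by $\operatorname{diag}\{(-1)^j\}$. Thus $I\preceq A(\varphi)\preceq\kappa I$ for all $\varphi$.

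*Step 3: averaging over $2m$ tested values.* Let $\varphi_l=\pi l/m$, $U=\operatorname{diag}(e^{i\pi j/m})$, and $G=A(0)^{-1}$. Then $A(\varphi_l)^{-1}=U^lGU^{-l}$ and $Uf_0=f_0$, so $Q^\star(\varphi_l)=F$.

Any $\mathcal W_0\subset E$ of dimension at most $2m-1$ is orthogonal to some nonzero $a\in E$. Averaging over $l=0,\dots,2m-1$ removes all cross terms:

$$\operatorname{ave}_l|a^*A(\varphi_l)^{-1}f_0|^2=\sum_j|a_j|^2G_{j0}^2,\qquad\operatorname{ave}_l\,a^*A(\varphi_l)^{-1}a=\sum_j|a_j|^2G_{jj}.$$

By (A.2), some $l$ satisfies

$$Q(\mathcal W_0,\varphi_l)\le F-\min_jG_{j0}^2/G_{jj}.$$

In view of (A.6), it remains to show that this minimum occurs at $j=m$.

*Step 4: the weakest coordinate.* Let $(\Gamma_0,\dots,\Gamma_m)\sim N(0,J^{-1})$. This is a Markov chain because $J$ is tridiagonal. For $0<j<m$, the even–odd decomposition gives $G_{j0}=(J^{-1})_{j0}/\sqrt2$ and $2G_{jj}=(J^{-1})_{jj}+\{(J^\circ)^{-1}\}_{jj}$. Hence

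$$\frac{G_{j0}^2}{G_{jj}}=\frac{\operatorname{Cov}(\Gamma_j,\Gamma_0)^2}{\operatorname{Var}\Gamma_j+\operatorname{Var}(\Gamma_j\mid\Gamma_0,\Gamma_m)}.\tag{A.7}$$

The formula also holds for $j=0$ and $j=m$, and the value at $-j$ equals that at $j$.

By Cramer's rule, $(J^{-1})_{j0}$ is $\pm c_1\cdots c_j$ times a ratio of positive determinants, so it is nonzero. Rescale each $\Gamma_j$ so that $\operatorname{Cov}(\Gamma_j,\Gamma_0)=F$. This leaves (A.7) unchanged. The Markov identity

$$\operatorname{Cov}(\Gamma_0,\Gamma_m)=\operatorname{Cov}(\Gamma_0,\Gamma_j)\operatorname{Cov}(\Gamma_j,\Gamma_m)/\operatorname{Var}\Gamma_j$$

now gives $\operatorname{Cov}(\Gamma_j,\Gamma_m)=\operatorname{Var}\Gamma_j$. Therefore

$$\operatorname{Var}(\Gamma_j\mid\Gamma_0,\Gamma_m)\le\operatorname{Var}(\Gamma_j-\Gamma_m)=\operatorname{Var}\Gamma_m-\operatorname{Var}\Gamma_j.$$

So (A.7) is at least $F^2/\operatorname{Var}\Gamma_m$, which is its value at $j=m$. *Q.E.D.*

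### A.4. *Proof of Theorem 3.1: converse*

Let $k$ be odd. If $g$ is known or $\eta=0$, use Lemma A.1 with $H=0$. Take $f_0$ as a coordinate vector, set $g=f_0$, and extend $A$ by the identity. Projecting a subspace on the first $2m$ coordinates cannot lower $Q$, so the lemma gives the converse.

Now let $\eta>0$. Fix $0<h'<h$ and put $H'=h'/(1-h')$. On the first $2m$ coordinates use Lemma A.1 with $H'$, and on the others let $A\equiv I$. Among the latter, form $s-1$ blocks of size $M=\lfloor(p-2m)/(s-1)\rfloor$. Let $g_1$ have one entry $\mu=\{h'/(s-1)\}^{1/2}$ in each block, at independent uniform locations. This is the usual spike prior, and

$$g=\sqrt{1-h'}\,f_0\oplus g_1\in\mathcal G_n.$$

Put $v=\mu/\sigma$. Then $v^2/\log M\to h'/\eta\in(0,2)$. Within a block, the posterior mass $\varpi$ at the true location $I$ satisfies

$$\varpi\le\exp\Big\{v\Big(v+\xi_I-\max_{i\ne I}\xi_i\Big)\Big\}\xrightarrow{p}0,$$

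because the maximum is $\{1+o_P(1)\}\sqrt{2\log M}$. Thus $\mathbb E\|\mathbb E[g_1\mid X]\|^2=h'\,\mathbb E\varpi\to0$. The posterior covariance of $g_1$ is block diagonal, with operator norm at most $\mu^2$. Consequently every data-dependent orthogonal projection $\Pi$ of rank at most $k$ satisfies

$$\mathbb E\|\Pi g_1\|^2\le h'\,\mathbb E\varpi+k\mu^2\to0.\tag{A.8}$$

Given any rule, let $\mathcal W_0$ and $\mathcal W_1$ be the images of $\widehat{\mathcal W}$ in the two groups of coordinates, and let $\Pi$ project on $\mathcal W_1$. Then $\widehat{\mathcal W}\subset\mathcal W_0\oplus\mathcal W_1$ and

$$Q^\star(\varphi)=(1-h')\{f_0'A(\varphi)^{-1}f_0+H'\}.$$

At the angle that Lemma A.1 supplies for $\mathcal W_0$,

$$Q(\widehat{\mathcal W},\varphi)\le\mathcal E_k(\kappa,H')\,Q^\star(\varphi)+\|\Pi g_1\|^2.$$

By (A.8) and $Q^\star\ge1/\kappa$, $\limsup_n\mathcal V_{n,k}\le\mathcal E_k(\kappa,H')$.

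Let $h'\uparrow h$. If $h<1$, the result follows from $\mathcal E_k(\kappa,H')\le\{1+\kappa(H-H')\}\mathcal E_k(\kappa,H)$. If $h=1$, it follows from $\mathcal E_k(\kappa,H')\le1/(1+\kappa H')\to0$.

For $k=\infty$, the bound is trivial at $\eta=0$. Otherwise replace the first group by one coordinate with $A\equiv\kappa$. Apply the same argument to the line spanned by $\widehat\beta_\varphi$ at one fixed $\varphi$. This gives the bound $1/(1+\kappa H')$. *Q.E.D.*

### A.5. *Proofs of Proposition 3.2 and Corollary 3.3*

Evaluating (1.2) at $\lambda=\kappa$ shows that $\mathcal E_k\le1/(1+\kappa H)$. Take $x\in[0,1/(1+\kappa H)]$ and put $a=\sqrt{1-x(1+H)}$ and $b=\sqrt{1-x(1+\kappa H)}$. Write $\lambda=\cos^2\psi+\kappa\sin^2\psi$ for $0\le\psi\le\pi/2$. Then $\mathcal E_k\ge x$ exactly when some $R$ of degree at most $m$ has $R(0)=1$ and

$$R(\lambda)^2\le a^2\cos^2\psi+b^2\sin^2\psi.\tag{A.9}$$

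Consider the Bernstein–Szegő polynomial (Szegő, 1975)

$$R_x=\operatorname{Re}\{(a\cos\psi+ib\sin\psi)e^{ik\psi}\}=\tfrac{a+b}2\cos2m\psi+\tfrac{a-b}2\cos2(m-1)\psi.$$

It has degree at most $m$ in $\lambda$ and satisfies (A.9). The point $\lambda=0$ corresponds to $\psi=it$, so $R_x(0)$ is the left side of (3.2). If $R_x(0)\ge1$, then $R_x/R_x(0)$ shows that $\mathcal E_k\ge x$.

Conversely, let $b>0$. The argument of the expression in braces runs continuously from $0$ to $m\pi$. So $R_x$ attains the bound (A.9) with alternating signs at $m+1$ points. The Lagrange basis polynomials for these points also alternate in sign at $\lambda=0$. Hence every $R$ satisfying (A.9) has $|R(0)|\le R_x(0)$, and $\mathcal E_k\ge x$ implies (3.2). The case $b=0$ follows by letting $x$ increase to the endpoint.

At $H=0$, (3.2) reads $\sqrt{1-x}\cosh\{(k+1)t\}\ge1$, which gives (i). At $x=1/(1+\kappa H)$, since $\cosh^2t=\kappa/(\kappa-1)$, it reads $\kappa H\cosh^2kt\ge1+\kappa H$. This gives (ii), whose last claim follows from $\sinh kt\ge k/\sqrt\kappa$.

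For the corollary, the central limit theorem for $\chi^2_k$ shows that $\Lambda_k/\sqrt k$ has a positive limit. Also $t\sim\kappa^{-1/2}$. Divide the ratio by $\kappa^{1/4}$. It diverges if $k/\sqrt\kappa$ tends to $0$ or $\infty$. If $k/\sqrt\kappa\to x\in(0,\infty)$, it converges to a constant times $\sqrt x/\tanh^2x$. The logarithmic derivative of this function is $1/(2x)-4/\sinh2x$, which changes sign once, at $x^\star$. *Q.E.D.*

### A.6. *Proofs of Theorem 4.1 and Corollary 4.2*

*Part (i).* We have $w_\vartheta=|P^*(\vartheta)|^2(\pi/\omega_\vartheta)M$, where $M=|b(\vartheta)-b(\zeta)|^2$. Since $|b(\vartheta)|=1$ for real $\vartheta$, the variable $M$ lies between $l=(1-\gamma)^2$ and $u=(1+\gamma)^2$.

Let $\mathbb E_*$ be expectation reweighted by $\pi^2/\omega_\vartheta$. Then $Q(w_\vartheta,\vartheta)/Q^\star(\vartheta)=(\mathbb E_*M)^2/\mathbb E_*M^2$, and

$$\mathbb E_*M^2\le(l+u)\mathbb E_*M-lu\le\frac{(l+u)^2}{4lu}(\mathbb E_*M)^2.$$

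This gives the claim.

*Part (ii).* For a covariance with eigenvalues $\lambda_1\ge\lambda_2$,

$$\frac{|\zeta-i|}{|\zeta+i|}=\frac{\sqrt{\lambda_1}-\sqrt{\lambda_2}}{\sqrt{\lambda_1}+\sqrt{\lambda_2}}.$$

On $K_\kappa$ this is at most $\rho=e^{-2t}$. Taking all $a_j=i$ in part (i) gives efficiency at least $\tanh^22mt$.

For the converse, take $N=k+1$ equally likely groups with $\pi=1$ and

$$\frac{\omega_\vartheta(j)}{1+\vartheta^2}=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\Big(\varphi-\frac{2\pi j}N\Big),\qquad\vartheta=\tan(\varphi/2).$$

Each conditional covariance has eigenvalues $1$ and $\kappa$. The reciprocal of the right side is proportional to $\sum_{v\in\mathbb Z}\rho^{|v|}e^{iv(\varphi-2\pi j/N)}$.

Evaluate these reciprocals at $\varphi_l=2\pi l/N$ and normalize each row to sum to one. The result is a symmetric stochastic circulant matrix $T$. Its eigenvalues are $(\rho^v+\rho^{N-v})/(1+\rho^N)$ for $0\le v<N$, and all are at least $1/\cosh Nt$.

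By (A.2), a subspace of $a^\perp$ has regret at least $(Ta)_l^2/\sum_jT_{lj}a_j^2$ at $\varphi_l$. Over $l$, the numerators sum to at least $\|a\|^2/\cosh^2Nt$ and the denominators sum to $\|a\|^2$. So one of the ratios is at least $1/\cosh^2Nt$.

*Part (iii).* Map $\mathbb H$ to the unit disc by $\zeta\mapsto(\zeta-i)/(\zeta+i)$. The functions $b$ become Blaschke products of degree $m$. Let $\gamma_m(K)$ be the infimum of $\max_K|b|$. I use three classical facts:

- $\gamma_m(K)$ is the Kolmogorov $m$-width in $C(K)$ of the unit ball of $H^\infty$ (Fisher and Micchelli, 1980).
- For a closed Jordan domain, the $m$th root of this width tends to $\rho_K$ (Widom, 1972).
- $\rho_{K'}\to\rho_K$ as closed Jordan domains $K'$ exhaust the interior of $K$, by continuity of the modulus of a ring domain.

Part (i) gives $\mathcal R_{2m-1}(K)\le4\gamma_m(K)^2$. Hence $\limsup_k\mathcal R_k(K)^{1/k}\le\rho_K$.

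For the lower bound, let the image of $\zeta(Z)$ be uniform on $K$. Take $\pi=1$ and, in the half-plane coordinate, $\sigma_D^2=1/\operatorname{Im}\zeta$. Then $(1+\vartheta^2)/\omega_\vartheta$ is the Poisson kernel $\mathsf P_w$ at the boundary point $w$ corresponding to $\vartheta$. These kernels are bounded above and away from zero on $K$. By (A.1), the regret at $w$ is at least $c\operatorname{dist}^2(\mathsf P_w,\mathcal W)$, with distance in $L^2(K)$.

Let $T$ be Poisson extension from $L^2$ of the circle to $L^2(K)$. The average of these squared distances over $w$ is the squared Hilbert–Schmidt distance from $T$ to an operator of rank at most $k$. Therefore

$$\mathcal R_k(K)\ge c\,s_{k+1}(T)^2,\tag{A.10}$$

where $s_j$ denotes the $j$th singular value.

Take closed Jordan domains with $K'\subset\operatorname{int}K''$ and $K''\subset\operatorname{int}K$. Let $T_0:H^2\to L^2(K'')$ be restriction. Approximating the unit ball of $H^\infty$ by the first $m$ singular vectors of $T_0$, and using the mean value inequality, gives $\gamma_m(K')\le Cs_{m+1}(T_0)$.

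Fix $z_0\in K'$. Within the span of the first $m+1$ singular vectors, there is thus an $m$-dimensional space $E_m$ of functions vanishing at $z_0$ on which

$$\|f\|_{L^2(K'')}\ge c\,\gamma_m(K')\|f\|_{H^2}.$$

For $f_1,f_2\in E_m$, put $v=f_1+\bar f_2$. Then $f_1'=\partial v$ and $\overline{f_2'}=\bar\partial v$. Interior gradient estimates for harmonic functions, followed by integration from $z_0$, give

$$\|f_1\|_{L^2(K'')}+\|f_2\|_{L^2(K'')}\le C\|v\|_{L^2(K)}.$$

The functions $v$ therefore form a complex space of dimension $2m$ on which $T$ is bounded below by $c\gamma_m(K')$. Hence $s_{2m}(T)\ge c\gamma_m(K')$, with $c$ independent of $m$. Taking $m=\lceil(k+1)/2\rceil$ in (A.10) gives $\liminf_k\mathcal R_k(K)^{1/k}\ge\rho_{K'}$. Now let $K'$ exhaust the interior of $K$.

*Corollary 4.2.* The assumptions say that $\zeta-\vartheta_*=e^{y+i\psi}$ with $0\le y\le\log L$ and $\sin\psi\ge\sqrt{1-\varrho^2}$. For $a_j=\vartheta_*+ie^j$,

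$$\Big|\frac{\zeta-a_j}{\zeta-\bar a_j}\Big|^2=\frac{\cosh(y-j)-\sin\psi}{\cosh(y-j)+\sin\psi}\le\exp\Big\{-\frac{2\sin\psi}{\cosh(y-j)}\Big\}.$$

Use each $j=0,\dots,\lceil\log L\rceil$ exactly $N$ times. Some $j$ has $\cosh(y-j)\le2$, so $\gamma^2\le\exp(-N\sqrt{1-\varrho^2})$. By part (i), the regret is at most $4\gamma^2$. Take $N=\lceil\log(4/\varepsilon)/\sqrt{1-\varrho^2}\rceil$. *Q.E.D.*

### A.7. *Proof of Theorem 4.3*

Let $v=(1,-\vartheta')'$, and let $q$ be optimal in (1.2) at $H=0$. By (A.3) and Proposition 3.2(i), the score

$$\pi(Z)'\Delta\;\|v\|^{2m-2}\,q\{v'\Omega(Z)v/\|v\|^2\}$$

has efficiency at least $\tanh^22mt$ at $(\vartheta,\Delta)$. It is linear in $\Delta$ and a polynomial of degree at most $2m-2$ in $\vartheta$. These scores therefore span at most $dN_{m-1}$ dimensions, which gives the upper bound.

For the lower bound, let $Z=(u,I)$, with $u$ uniform on the unit sphere of $\mathbb R^{d+1}$ and $I$ independent and uniform on $\{1,\dots,d\}$. Let $\pi(Z)$ be the $I$th coordinate vector, and let $\Omega(Z)=I_{d+1}+(\kappa-1)uu'$. Identify instruments with $d$-tuples of functions on the sphere.

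Normalize $\|v\|=1$ and let $\Delta$ be the $i$th coordinate vector. The oracle instrument is then $1/\{1+(\kappa-1)(u'v)^2\}$ in component $i$ and zero elsewhere. By (A.1), the regret is at least its squared $L^2$ distance from $\mathcal W$. Let $T$ be the integral operator on the sphere with this kernel. Averaging over $(v,i)$ as in (A.10),

$$\mathcal R_{k,d}(\kappa)\ge d^{-1}s_{k+1}(I_d\otimes T)^2.$$

Put $\lambda=1+(\kappa-1)(u'v)^2$. The zonal harmonic of degree $2j$, normalized to equal one at $u=v$, is a polynomial $p_j(\lambda)$ of degree $j$. It is orthogonal to all polynomials in $\lambda$ of lower degree, and $|p_j|\le1$ on $[1,\kappa]$. Its second moment is the reciprocal of the dimension of the harmonics of degree $2j$.

By the Funk–Hecke formula, $T$ acts on those harmonics with eigenvalue $\mathbb E[p_j/\lambda]$. The even harmonics of degree at most $2m$ have total dimension $N_m$. For $j\le m$, orthogonality of $p_j$ to $\{p_j(\lambda)-p_j(0)\}/\lambda$ gives

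$$p_j(0)\,\mathbb E[p_j/\lambda]=\mathbb E[p_j^2/\lambda]\ge\frac1{\kappa N_m}.$$

The extremal property of Chebyshev polynomials gives $|p_j(0)|\le\cosh2jt$. So $I_d\otimes T$ has at least $dN_m\ge k+1$ singular values no smaller than $1/(\kappa N_m\cosh2mt)$. This proves the lower bound.

Finally, $dN_m\sim(2m)^d/(d-1)!$, and the logarithms of both bounds are asymptotic to $-4mt$. *Q.E.D.*
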